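# The exact tractability threshold for smoothed absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for the absolute value equation $Ax+B|x|=c$ replace $|t|$ by $\tau\varphi(t/\tau)$. We determine how accurately the smoothed equation can be solved in polynomial time when $\sigma_{\min}(A)>\sigma_{\max}(B)$. Let $\varphi$ be any continuous function such that $\varphi(t)-|t|$ has finite limits at $\pm\infty$, and let $\beta^*$ be its uniform distance from the $1$-Lipschitz functions. Allow an error $\beta\tau$ in each smoothed term, with $\beta>0$ fixed. The problem is solvable in polynomial time if $\beta>\beta^*$ and is PPAD-complete if $\beta<\beta^*$, even for sparse, well-conditioned matrices. For smoothing functions built from S-shaped functions, we find the exact threshold for every singular value gap. Every smooth $\varphi$ in our class whose smoothing error is always $o(\tau)$ has $\beta^*>0$. For three such functions proposed by Yilmaz, it is PPAD-hard to reach Euclidean residual $n^{1/2-\delta}\tau$, for fixed $\delta\in(0,1/2)$, even in the smoothed optimality conditions of a linear program.

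*Keywords:* Absolute value equation, smoothing function, path following, PPAD-completeness.

*AMS Subject Classification 2010:* 90C33, 65H10, 68Q17.

## 1 Introduction

We study the absolute value equation (AVE)

$$Ax+B|x|=c,\tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$, and its special case

$$Ax-|x|=c.\tag{2}$$

For a rational number $\lambda\ge1$ we impose the condition

$$\sigma_{\min}(A)>\lambda\,\sigma_{\max}(B).\tag{3}$$

The case $\lambda=1$ is the standard hypothesis of the subject. Under it, (1) has a unique solution $x^*$. The equation is then equivalent to a positive definite linear complementarity problem (LCP), so $x^*$ can be computed in polynomial time [13, 14].

Smoothing methods apply Newton's method to

$$H(x,\tau):=Ax+B\Phi(x,\tau)-c=0,\qquad \Phi(x,\tau):=\big(\tau\varphi(x_i/\tau)\big)_{i=1}^n,\tag{4}$$

and let $\tau$ decrease to zero [5, 11]. Many functions $\varphi$ have been proposed and compared [6, 18]. Yilmaz [19] multiplied $t$ by S-shaped approximations of the sign function and obtained

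$$\varphi_1(t)=\frac{t^2}{\sqrt{1+t^2}},\qquad \varphi_2(t)=t\tanh t,\qquad \varphi_3(t)=\begin{cases}\frac32t^2-\frac12t^4,&|t|\le1,\\ |t|,&|t|>1.\end{cases}$$

Unlike the classical choices, these functions are not convex, and their smoothing error is $o(\tau)$ (Proposition 2). Behind all such comparisons lies one question: which functions give a smoothed equation that can be solved efficiently, and to what accuracy?

**Definition 1.** A continuous function $\varphi:\mathbb R\to\mathbb R$ is a *profile* if $\Delta(t):=\varphi(t)-|t|$ has finite limits as $t\to\pm\infty$. We put $K:=\sup|\Delta|$. A profile is

i. *exact* if $\Delta(0)=\Delta(-\infty)=\Delta(+\infty)=0$;

ii. *of S-type* if it is even, is nondecreasing on $[0,\infty)$, and satisfies $0\le\varphi(t)\le|t|$.

Every profile $t\phi(t)$ with $\phi:\mathbb R\to[-1,1]$ odd and nondecreasing is of S-type. The functions $\varphi_1,\varphi_2,\varphi_3$ are exact and of S-type.

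Path-following smoothing methods keep the residual below a multiple of $\tau$ [4]. We measure accuracy on the same scale.

**Definition 2.** For $\beta>0$, let $\mathcal N(\beta)$ be the set of pairs $(x,\tau)$, $\tau>0$, for which some $w$ satisfies

$$Ax+Bw=c,\qquad \|w-\Phi(x,\tau)\|_\infty\le\beta\tau .$$

For (2), this says that $\|H(x,\tau)\|_\infty\le\beta\tau$. For fixed $\varphi,\lambda,\beta$, the problem $\mathrm{SAVE}(\varphi,\lambda,\beta)$ is as follows: given rational $A,B,c$ satisfying (3) and a rational $\tau>0$, find $x$ with $(x,\tau)\in\mathcal N(\beta)$.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $|G|$ is the entrywise absolute value of a matrix. PPAD is the complexity class of computing Brouwer fixed points [17]. We call a problem PPAD-complete if it is polynomial-time equivalent to the complete problems of that class. Such problems are believed to have no polynomial-time algorithm.

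Our results are expressed through the number

$$\beta^*(\lambda):=\tfrac12\sup_{s,t\in\mathbb R}\big(|\varphi(s)-\varphi(t)|-\lambda|s-t|\big).\tag{5}$$

**Main Theorem.** *Let $\varphi$ be a profile. Suppose that $\lambda=1$, or that $\varphi$ is of S-type and $\lambda\ge1$. Then $\mathrm{SAVE}(\varphi,\lambda,\beta)$ is solvable in polynomial time for $\beta>\beta^*(\lambda)$ and is PPAD-complete for $0<\beta<\beta^*(\lambda)$.*

Thus smoothing can turn a tractable equation into an intractable one. The theorem concerns the smoothed equation. It does not say that a method which tolerates larger residuals, such as the line search algorithm of [19], must be slow.

On the positive side, Dai, Diao, Liu and Zhang [7] proved a polynomial iteration bound for a smoothing Newton method in conic programming. They use the Chen–Harker–Kanzow–Smale function, for which $\beta^*(1)=0$. On the negative side, Asadi and Littman [2] studied the Boltzmann average, of which $\varphi_2$ is a special case. They showed that its failure to be nonexpansive can create several fixed points.

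Exact PPAD thresholds are known for particular problems, such as threshold games [8] and generalized circuits [12]. We reduce from the Pure-Circuit problem of [8] and encode its gates in the usual way, by truncated affine functions. The new point is that the circuit can be built with a contractive linear part and with no loss in the tolerance, for a whole class of nonlinearities. Our result on linear programs rests on the hardness of quadratic min-max problems [1, 3]. It also borrows the device of repeating redundant constraints from [9]. We know of no earlier hardness result for (4) under (3).

Section 2 contains the algorithm, the matching lower bound and the result on linear programs. Section 3 evaluates the thresholds in examples, and Section 4 concludes.

## 2 Main Results

### 2.1 Smoothing Techniques

A *rational polygon* is a continuous piecewise linear function on $\mathbb R$ with finitely many pieces and rational data.

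**Proposition 1.** *Let $\varphi$ be a profile and $\lambda\ge1$.*

(i) *$\beta^*(\lambda)$ is the uniform distance from $\varphi$ to the set of $\lambda$-Lipschitz functions. In particular, $\beta^*(\lambda)\le K$.*

(ii) *For every $\beta>0$ there is a rational polygon $\psi$ with $\sup|\psi-\varphi|\le\beta$. If $\beta>\beta^*(\lambda)$, it can be chosen $\lambda$-Lipschitz.*

*Proof.* (i) If $\psi$ is $\lambda$-Lipschitz and $\sup|\psi-\varphi|\le\beta$, then $|\varphi(s)-\varphi(t)|\le\lambda|s-t|+2\beta$. Hence $\beta\ge\beta^*(\lambda)$. Conversely, following McShane [15], put

$$\psi_0(t):=\beta^*(\lambda)+\inf_s\big(\varphi(s)+\lambda|t-s|\big).$$

The infimum lies between $\varphi(t)-2\beta^*(\lambda)$ and $\varphi(t)$. So $\psi_0$ is $\lambda$-Lipschitz and within $\beta^*(\lambda)$ of $\varphi$.

(ii) Let $\chi=\varphi$ for the first claim and $\chi=\psi_0$ for the second. Take $\epsilon>0$ with $\sup|\chi-\varphi|+2\epsilon\le\beta$. Choose a positive integer $R$ such that $\Delta$ oscillates by at most $\epsilon$ on each of $(-\infty,-R]$ and $[R,\infty)$.

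Interpolate $\chi$ on a fine rational grid in $[-R,R]$. Round the initial value and the slopes to rational numbers, keeping the slopes in $[-\lambda,\lambda]$ in the second case. This gives $|\psi-\chi|\le\epsilon$ on $[-R,R]$. Continue $\psi$ with slope $-1$ on the left and slope $1$ on the right. On each half-line, $\psi-\varphi$ changes by at most $\epsilon$. □

The next result shows that high accuracy forces a positive threshold.

**Proposition 2.** *Let $\varphi$ be a profile.*

(i) *If $\varphi$ is exact and of S-type and (3) holds, then any solutions $x(\tau)$ of (4) satisfy $x(\tau)=x^*+o(\tau)$ as $\tau\downarrow0$.*

(ii) *Suppose that (4) has solutions $x^*+o(\tau)$ for each of the three scalar equations $2x-|x|=c$, $c\in\{-1,0,1\}$. Then $\varphi$ is exact.*

(iii) *If $\varphi$ is exact, then $\beta^*(1)\ge K/2$, with equality if $\varphi$ is also of S-type. Hence $\beta^*(1)>0$ for every differentiable exact profile.*

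*Proof.* (i) Put $q=\|A^{-1}B\|<1$, $y=(x(\tau)-x^*)/\tau$ and $r=(\Phi(x(\tau),\tau)-|x^*|)/\tau$. Then $\|y\|\le q\|r\|\le q(\|y\|+K\sqrt n)$, so $y$ is bounded. If $x_i^*\ne0$, then $|x_i(\tau)|/\tau\to\infty$, and so $|r_i|\le|y_i|+o(1)$. If $x_i^*=0$, then $|r_i|=\varphi(y_i)\le|y_i|$. Therefore $\|y\|\le q\|y\|+o(1)$.

(ii) Subtracting the original equation from the smoothed one gives

$$\tau\Delta(x(\tau)/\tau)=2(x(\tau)-x^*)-(|x(\tau)|-|x^*|)=o(\tau).$$

In the three cases, $x(\tau)/\tau$ tends to $-\infty$, $0$ and $+\infty$.

(iii) If $s,t$ lie on the same closed half-line from $0$ and $|s|\ge|t|$, then $2\beta^*(1)\ge\Delta(s)-\Delta(t)$. Taking $t=0$, or letting $|s|\to\infty$, gives $2\beta^*(1)\ge K$. If $\varphi$ is of S-type, then $|t|-K/2$ is within $K/2$ of $\varphi$, so equality holds. Finally, $K>0$ if $\varphi$ is differentiable. □

### 2.2 Algorithm

Let $\beta>\beta^*(\lambda)$, and fix a $\lambda$-Lipschitz rational polygon $\psi$ within $\beta$ of $\varphi$. We use Minty's change of variables [16]. Both coordinates of the polygonal curve

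$$\{(\lambda t+\psi(t),\ \lambda t-\psi(t)):t\in\mathbb R\}$$

are nondecreasing in $t$, and their sum ranges over $\mathbb R$. The curve is therefore the graph of $\partial g$ for a closed convex function $g$. Both $g$ and its conjugate $g^*$ are piecewise quadratic on their domains, with finitely many pieces, and their data can be taken rational. Fenchel's inequality gives

$$g(\lambda t+s)+g^*(\lambda t-s)+s^2-\lambda^2t^2\ge0,\quad\text{with equality if and only if } s=\psi(t).\tag{6}$$

**Lipschitz Surrogate Algorithm (LSA)**

**Step 1** Find a minimizer $(y,w)$ of

$$\sum_{i=1}^n\big[g(\lambda y_i+w_i)+g^*(\lambda y_i-w_i)\big]+\|w\|^2-\lambda^2\|y\|^2\quad\text{subject to}\quad Ay+Bw=c/\tau.\tag{7}$$

**Step 2** Return $x=\tau y$.

**Theorem 1.** *For every profile $\varphi$, every $\lambda\ge1$ and every $\beta>\beta^*(\lambda)$, LSA solves $\mathrm{SAVE}(\varphi,\lambda,\beta)$ in polynomial time.*

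*Proof.* By (3), $\lambda\|A^{-1}B\|<1$. Hence $y\mapsto A^{-1}(c/\tau-B\psi(y))$ is a contraction and has a fixed point. By (6), the minimum in (7) is zero and every minimizer has $w=\psi(y)$. The vector $\tau w$ then shows that $(\tau y,\tau)\in\mathcal N(\beta)$.

After $y$ is eliminated, $\|w\|^2-\lambda^2\|y\|^2$ is a convex quadratic function of $w$. Split each argument of $g$ and $g^*$ into a sum of interval-constrained variables, one for each piece. This turns (7) into a rational convex quadratic program with $O(n)$ variables, which can be solved exactly in polynomial time [13]. □

**Theorem 2.** *For every profile $\varphi$, every $\lambda\ge1$ and every $\beta>0$, the problem $\mathrm{SAVE}(\varphi,\lambda,\beta)$ always has a solution and reduces in polynomial time to a problem in PPAD.*

*Proof.* By scaling, assume $\tau=1$. Take a rational polygon $\psi$ within $\beta$ of $\varphi$, and put $F(x)=A^{-1}(c-B\psi(x))$. Every fixed point of $F$ is a solution. With $M=A^{-1}B$ and $q=\|M\|<1$,

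$$\|F(x)\|\le q\|x\|+C_0,\qquad C_0:=\|A^{-1}c\|+(K+\beta)\sqrt n .$$

Since $1-q^2\ge\det(I-M^TM)>0$, we can compute an integer $R\ge C_0/(1-q)$ of polynomial bit length.

Let $\Pi$ be the projection onto $[-R,R]^n$. The self-map $\Pi\circ F$ of this cube is given by a circuit with addition, maximum, minimum and multiplication by rational constants. Computing an exact fixed point of such a map is in PPAD [10]. A fixed point satisfies $\|x\|\le\|F(x)\|\le q\|x\|+C_0$. Hence $\|F(x)\|\le R$, and so $x=F(x)$. □

### 2.3 Hardness Below the Threshold

We first show that, below the threshold, one bit can be passed reliably through a chain of evaluations of $\varphi$ whose linear coefficients have a small product.

Let $\ell_0,\dots,\ell_T$ be nonconstant rational affine maps of $\mathbb R$, with slopes $\theta_0,\dots,\theta_T$. A *$\beta$-run* on input $w_0$ is a sequence satisfying

$$x_j=\ell_{j-1}(w_{j-1}),\qquad |w_j-\varphi(x_j)|\le\beta\qquad(1\le j\le T).$$

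Its *result* is $\ell_T(w_T)$. We call the maps a *repeater* if every $\beta$-run on input $0$ has result less than $0$, every $\beta$-run on input $1$ has result greater than $1$, and

$$P:=|\theta_0\cdots\theta_T|<\lambda^{-(T+1)}.\tag{8}$$

**Lemma 1.** *Let $\varphi$ be a profile and $0<\beta<\beta^*(\lambda)$. If $\lambda=1$ or $\varphi$ is of S-type, then a repeater exists.*

*Proof.* By (5) and continuity, there are rational $t_0,t_1,h_0,h_1$ with

$$\varphi(t_0)+\beta<h_0,\qquad h_1<\varphi(t_1)-\beta,\qquad h_1-h_0>\lambda|t_1-t_0|>0.$$

Put $p(z)=t_0+(t_1-t_0)z$ and $r(w)=(w-h_0)/(h_1-h_0)$. Let $\ell_0=p$, $\ell_T=r$, and $\ell_j=p\circ r$ for $0<j<T$. Then $P=|\theta|^T$, where $\theta=(t_1-t_0)/(h_1-h_0)$ and $\lambda|\theta|<1$. If $\lambda=1$, the choice $T=1$ gives a repeater.

Now let $\varphi$ be of S-type. Replacing $t_0,t_1$ by their absolute values, we may assume $0\le t_0<t_1$. Choose $T$ with $(\lambda\theta)^T<1/\lambda$, which is (8).

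If $x_j\ge t_1$, then $w_j>h_1$. So $r(w_j)>1$ and $p(r(w_j))>t_1$.

If $0\le x_j\le t_0$, then $-\beta\le w_j<h_0$. So $r(w_j)<0$ and

$$t_0>p(r(w_j))=t_1-\theta(h_1-w_j)\ge t_1-\theta(h_1+\beta)>t_1-\theta\varphi(t_1)\ge0.$$

Thus the $x_j$ stay in $[t_1,\infty)$ on input $1$ and in $[0,t_0]$ on input $0$, and the results are as required. □

An instance of *Pure-Circuit* consists of nodes and gates, each node being the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has inputs $u,u'$ and output $v$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has input $u$ and outputs $v,v'$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete, even if every node has degree at most four in the graph joining the inputs of each gate to its outputs [8, Theorem 2.1 and Remark 2].

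**Theorem 3.** *Let $\varphi$ be a profile and $0<\beta<\beta^*(\lambda)$. If $\lambda=1$ or $\varphi$ is of S-type, then $\mathrm{SAVE}(\varphi,\lambda,\beta)$ is PPAD-hard. This holds even for equations (2) with $\tau=1$ in which*

- *every row and column of $A$ has a bounded number of nonzero entries;*
- *the entries of $A$ and $c$ belong to a fixed finite set;*
- *$\big\||A^{-1}|\big\|\le\gamma$ for a constant $\gamma<1/\lambda$.*

*In particular, the condition number of $A$ is bounded.*

*Proof.* All constants below depend only on $\varphi,\lambda,\beta$. A *network* is a pair $(G,b)$ consisting of a square matrix and a vector. Its indices are called *units*. A *$\rho$-state* is a pair $(x,w)$ with

$$x=Gw+b,\qquad |w_i-\varphi(x_i)|\le\rho\quad\text{for all } i.$$

We call $x_i$ the input and $w_i$ the output of unit $i$.

*Step 1: cables.* Fix a repeater. The result of a run is a continuous function of its input and of the errors $w_j-\varphi(x_j)$. By compactness, there is $\eta\in(0,\frac1{10}]$ with the following property, where $\beta'=\beta+\eta$. Every $\beta'$-run on an input within $\eta$ of $0$ has result less than $0$, and every $\beta'$-run on an input within $\eta$ of $1$ has result greater than $1$.

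Fix an integer $S\ge(K+\beta')/\eta$. Let $s$ be an affine function of outputs. A *limiter* for $s$ consists of two units with inputs $Ss$ and $S(s-1)$. If their outputs are $w'$ and $w''$, its *value* is $z=\frac12+(w'-w'')/(2S)$. The projection of $s$ onto $[0,1]$ is $[s]=\frac12(1+|s|-|s-1|)$. So every $\rho$-state satisfies

$$|z-[s]|\le(K+\rho)/S.\tag{9}$$

For $\rho=\beta'$, the right side is at most $\eta$.

By (8), we can choose an integer $D\ge1$ such that

$$9P^D<\lambda^{-m},\qquad m:=D(T+1)+1.\tag{10}$$

A *cable* for $s$ is a limiter for $s$ followed by $D$ sections. Each section applies the repeater, with $T$ units, to the value of the preceding limiter, and then applies a new limiter to the result. A cable has $m$ layers, each consisting of one repeater unit or one limiter.

Let $z$ be the value of the last limiter. By induction along the cable, every $\beta'$-state satisfies

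$$-\eta\le z\le1+\eta,\qquad s\le0\Rightarrow z\le\eta,\qquad s\ge1\Rightarrow z\ge1-\eta.\tag{11}$$

*Step 2: gates.* Take a Pure-Circuit instance of degree at most four. Give each node $v$ a cable for a function $s_v$, and denote its last value by $z_v$. Define

$$s_v=\tfrac32-2(z_u+z_{u'})\quad\text{(NOR)},\qquad s_v=3z_u-\tfrac12,\quad s_{v'}=3z_u-\tfrac32\quad\text{(PURIFY)}.$$

This specifies a network $(G,b)$. Given a $\beta'$-state, assign to $v$ the value $0$ if $z_v\le\eta$, the value $1$ if $z_v\ge1-\eta$, and $\bot$ otherwise.

At a NOR gate, two zero inputs give $s_v\ge\frac32-4\eta>1$. An input equal to $1$ gives $s_v\le\frac32-2(1-2\eta)<0$.

At a PURIFY gate, input $0$ gives $s_v,s_{v'}<0$, and input $1$ gives $s_v,s_{v'}>1$. In every case, $z_u\ge\frac12$ gives $s_v\ge1$, and $z_u\le\frac12$ gives $s_{v'}\le0$.

By (11), every $\beta'$-state yields a solution of the circuit.

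*Step 3: making the matrix a contraction.* Collect the $j$th layers of all cables into layer $j$. Then $G$ is block cyclic. Its only nonzero blocks $G_j$ map layer $j$ to layer $j+1$, with indices modulo $m$.

For $j<m$, put $g_j=\||G_j|\|$. Along one section these numbers are

$$\frac{|\theta_0|}{\sqrt2\,S},\quad|\theta_1|,\ \dots,\ |\theta_{T-1}|,\quad\sqrt2\,S|\theta_T|,$$

and their product is $P$. The gate block $G_m$ has entries of modulus at most $\frac32$, with at most four nonzero entries in a row and eight in a column. Hence $\||G_m|\|\le\sqrt{6\cdot12}<9=:g_m$.

By (10), the geometric mean $\bar g$ of $g_1,\dots,g_m$ is less than $1/\lambda$. The cyclic system $g_jk_{j+1}/k_j=\bar g$ has a positive solution. After rational approximation and scaling, we obtain positive integers $k_1,\dots,k_m$ with

$$\gamma_0:=\max_j g_jk_{j+1}/k_j<1/\lambda.$$

For a unit $i$ in layer $j$, write $k(i)=k_j$. Replace unit $i$ by $k(i)^2$ copies $(i,a)$, and put

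$$\hat G_{(i,a),(i',a')}=G_{ii'}/k(i')^2,\qquad \hat b_{(i,a)}=b_i.$$

In a $\rho$-state of $(\hat G,\hat b)$, all copies of a unit have the same input. Averaging their outputs therefore gives a $\rho$-state of $(G,b)$, with the same $\rho$.

Let $\Lambda=\operatorname{diag}(k(i))$, and let $U$ be the isometry $e_i\mapsto k(i)^{-1}\sum_ae_{(i,a)}$. Then $|\hat G|=U\Lambda|G|\Lambda^{-1}U^T$. The norm of a block cyclic matrix is the largest norm of its blocks, so $\||\hat G|\|\le\gamma_0$.

There is also a constant $C$ such that, for every $\rho\ge0$, each $\rho$-state of $(\hat G,\hat b)$ satisfies

$$\|w\|_\infty\le C(1+\rho).\tag{12}$$

Indeed, (9) bounds the values $z_v$ of the averaged state, and hence the inputs of layer $1$. The inequality $|w_i|\le|x_i|+K+\rho$ carries this bound through the $m$ layers.

*Step 4: passage to equation (2).* For a small rational $\epsilon>0$, put

$$A=\begin{pmatrix}0&\epsilon^{-1}I\\ \epsilon^{-1}I&-\epsilon^{-2}\hat G\end{pmatrix},\qquad c=\begin{pmatrix}0\\ \epsilon^{-1}\hat b\end{pmatrix},\qquad\text{so that}\qquad A^{-1}=\begin{pmatrix}\hat G&\epsilon I\\ \epsilon I&0\end{pmatrix}.$$

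Then $\||A^{-1}|\|\le\gamma:=\gamma_0+\epsilon$. Suppose $(X,1)\in\mathcal N(\beta)$, and write $X=(x,x')$ and $AX-c=(w,w')$. We have

$$x=\hat Gw+\hat b+\epsilon w',\qquad x'=\epsilon w.$$

Let $d=\epsilon\|w'\|_\infty$, and let $\omega$ be the modulus of continuity of $\varphi$. Then $(\hat Gw+\hat b,w)$ is a $(\beta+\omega(d))$-state. Since $\omega(d)\le d+2K$, (12) gives

$$d\le\epsilon\big(\epsilon\|w\|_\infty+K+\beta\big)\le\epsilon^2C(1+\beta+2K+d)+\epsilon(K+\beta).$$

Hence $d=O(\epsilon)$ once $\epsilon^2C\le\frac12$, uniformly over circuits and solutions. A profile is uniformly continuous. We can therefore fix $\epsilon$ so that $\omega(d)\le\eta$ and $\gamma<1/\lambda$.

Every solution $X$ now gives a $\beta'$-state, and thus a solution of the circuit. The construction has linear size and the three stated properties. □

Theorems 1–3 prove the Main Theorem. The lower bound persists when the algorithm chooses $\tau$ itself, and it has a Euclidean form.

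**Corollary 1.** *Under the hypotheses of Theorem 3, the following tasks are PPAD-hard for equations (2) satisfying (3):*

(i) *finding any $(x,\tau)\in\mathcal N(\beta)$ with $2^{-\sqrt n}\le\tau\le1$;*

(ii) *finding $x$ with $\|H(x,1)\|\le n^{1/2-\delta}$, for any fixed $\delta\in(0,\frac12)$.*

*Proof.* Fix $\beta_1\in(\beta,\beta^*(\lambda))$. Take an instance $(A,c)$ of dimension $n_0$ from Theorem 3 with tolerance $\beta_1$.

(i) Since $\Delta$ is continuous and has limits at $\pm\infty$, we have $\sup_t|\sigma\Delta(t/\sigma)-\Delta(t)|\to0$ as $\sigma\to1$. So there is a rational $\rho>1$ such that $(x,\sigma)\in\mathcal N(\beta)$ and $1/\rho\le\sigma\le1$ imply $(x,1)\in\mathcal N(\beta_1)$.

Form the direct sum of the instances $(A,\rho^{-j}c)$, $0\le j<J$, where $J\ge n_0/(\log_2\rho)^2$ and $J=O(n_0)$. Its dimension $n=Jn_0$ satisfies $\rho^{-J}\le2^{-\sqrt n}$. Hence $\rho^j\tau\in[1/\rho,1]$ for some $j<J$. The $j$th block of $x$, multiplied by $\rho^j$, solves the original instance.

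(ii) Take the direct sum of $J$ identical copies. Some block has squared residual at most $n^{1-2\delta}/J=n_0n^{-2\delta}$. This is at most $\beta_1^2$ for a polynomially large $J$. □

By (i), no path-following method that reduces $\tau$ by bounded factors can stay in $\mathcal N(\beta)$ and run in polynomial time, unless all of PPAD is solvable in polynomial time. This holds for every choice of search direction and line search. The exponent $\frac12$ in (ii) is optimal, because $\|H(x^*,1)\|\le K\sqrt n$.

### 2.4 Linear Programs

A linear program and its dual can be described by affine subspaces $\mathcal U,\mathcal V\subset\mathbb R^n$ whose direction spaces are orthogonal complements. The optimal pairs are the $(u,v)\in\mathcal U\times\mathcal V$ with $u+v=|u-v|$. We call the program *strictly feasible* if both subspaces contain positive vectors. The smoothed residual at $\tau=1$ is

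$$E(u,v):=u+v-\Phi(u-v,1).$$

We use the following result of Bernasconi, Castiglioni, Celli and Hollender [3, Theorem 4.1]. Let $f$ be a quadratic polynomial on $[0,1]^d\times[0,1]^d$ with coefficients in $[-1,1]$. For inverse polynomial $\varepsilon$, it is PPAD-hard to find a point $(\xi,\zeta)$ of this cube such that

$$\partial_{\xi_i}f(\xi,\zeta)\,(\xi_i-t)\le\varepsilon,\qquad \partial_{\zeta_i}f(\xi,\zeta)\,(t-\zeta_i)\le\varepsilon\qquad(1\le i\le d,\ 0\le t\le1).\tag{13}$$

**Theorem 4.** *Let $\varphi\in\{\varphi_1,\varphi_2,\varphi_3\}$ and fix $\delta\in(0,\frac12)$. For a strictly feasible rational linear program, $E$ has a zero in $\mathcal U\times\mathcal V$, and every optimal pair has $\|E\|\le K\sqrt n$. However, it is PPAD-hard to find $(u,v)\in\mathcal U\times\mathcal V$ with $\|E(u,v)\|\le n^{1/2-\delta}$.*

*Proof.* The bound for optimal pairs is immediate.

*Existence.* For $z\in[0,K/2]^n$, let $Z(z)$ be the set of $(u,v)\in\mathcal U\times\mathcal V$ with $\min(u,v)=-z$. This is a translate of the optimal set of the strictly feasible program $(\mathcal U+z,\mathcal V+z)$, so it is nonempty and convex. Fix a positive pair $(u^0,v^0)\in\mathcal U\times\mathcal V$. On $Z(z)$, orthogonality gives

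$$(u+z)^T(v^0+z)+(v+z)^T(u^0+z)=(u^0+z)^T(v^0+z).$$

Thus the sets $Z(z)$ are uniformly bounded. The map $(z,u,v)\mapsto\{-\frac12\Delta(u-v)\}\times Z(z)$ has a closed graph, so Kakutani's theorem gives a fixed point. At that point $E=0$.

*Two scalar facts.* Suppose that real numbers $u,v$ satisfy $|u+v-\varphi(u-v)|\le\beta\le1$. Since $K<1$ (see Section 3),

$$|\min(u,v)|\le1.\tag{14}$$

Put $U(t)=\frac12(\varphi(t)+t)$ and $V(t)=\frac12(\varphi(t)-t)$. We have $U\le0$ on $(-\infty,0]$ and $U'\ge\frac12$ on $[0,\infty)$. So $h=V\circ U^{-1}$ is defined on $(0,\infty)$. It is $1$-Lipschitz, because

$$h'(U(t))=\frac{\varphi'(t)-1}{\varphi'(t)+1}.$$

For $t=u-v$, both $|u-U(t)|$ and $|v-V(t)|$ are at most $\beta/2$. Hence

$$u>\beta/2\ \Longrightarrow\ |v-h(u)|\le\beta.\tag{15}$$

The function $\varphi'-1$ takes both signs on $(0,\infty)$. Fix positive rationals $u_+,u_-$, near which $h$ is $C^2$, such that $h'(u_+)>0>h'(u_-)$. The numbers $h(u_\pm)$ and $h'(u_\pm)$ can be approximated in polynomial time.

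*Construction.* Write $f=F_1(\xi)+\xi^TC\zeta-F_2(\zeta)$. Up to a constant,

$$F_1(\xi)=p_0^T\xi+\tfrac12\sum_l\mu_l(a_l^T\xi)^2 .$$

Here there are at most $d^2$ terms, each $a_l$ has the form $e_i$ or $e_i+e_j$, each $\mu_l$ is nonzero, and $\sum_l|\mu_l|\le2d^2$.

Let $S$ be a large integer. Choose $\bar u_l\in\{u_+,u_-\}$ so that $\kappa_l:=h'(\bar u_l)$ and $\mu_l$ have opposite signs. Let $m_l\ge0$ be an integer within $1$ of $S^4|\mu_l/\kappa_l|$. Let $R_1\xi+b_1$ be the vector with entries

$$S\xi_i,\qquad S(1-\xi_i),\qquad \bar u_l+a_l^T\xi/S\quad(\text{repeated } m_l\text{ times}).$$

Take a rational vector $p_1$ within $1$, in the maximum norm, of $S^2p_0+\sum_l(m_l/S)h(\bar u_l)a_l$. Define $R_2,b_2,p_2$ from $F_2$ in the same way, and put

$$\begin{aligned}\mathcal U&=\{(u^1,u^2):\ u^1=R_1\xi+b_1,\ \ R_2^Tu^2=p_2-S^2C^T\xi\ \text{ for some }\xi\},\\ \mathcal V&=\{(v^1,v^2):\ v^2=R_2\zeta+b_2,\ \ R_1^Tv^1=p_1+S^2C\zeta\ \text{ for some }\zeta\}.\end{aligned}$$

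Directions $\dot u,\dot v$ of these spaces satisfy $\dot u^T\dot v=S^2\dot\xi^TC\dot\zeta-S^2\dot\xi^TC\dot\zeta=0$. The matrices $R_1,R_2$ have full column rank. So $\dim\mathcal U$ and $\dim\mathcal V$ are the numbers of rows of $R_2$ and $R_1$, respectively, and the direction spaces are orthogonal complements.

For large $S$ the program is strictly feasible. To see this, take $\xi$ and $\zeta$ at the centre of the cube, and note that each of $R_1,R_2$ contains all the rows $\pm Se_i^T$. The dimension of the program is $n_0=O(d^2S^4)$.

*Decoding.* Suppose that $\|E(u,v)\|_\infty\le S^{-2}$, and recover $\xi,\zeta$ from $u^1,v^2$. By (14), $-1/S\le\xi_i\le1+1/S$. By (15), each entry of $v^1$ paired with $\bar u_l+a_l^T\xi/S$ equals

$$h(\bar u_l)+\kappa_la_l^T\xi/S+O(S^{-2}).$$

Together, these $m_l$ entries contribute

$$(m_l/S)h(\bar u_l)a_l-S^2\mu_l(a_l^T\xi)a_l+O\big((1+|\mu_l|)S\big)$$

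to $R_1^Tv^1$. Let $v_i^-$ and $v_i^+$ be the entries paired with $S\xi_i$ and $S(1-\xi_i)$. Dividing the equation $R_1^Tv^1=p_1+S^2C\zeta$ by $S^2$, we get

$$\partial_{\xi_i}f(\xi,\zeta)=(v_i^--v_i^+)/S+O(d^2/S).$$

By (14), $v_i^\pm\ge-1$. If $\xi_i>1/S$, then $v_i^-\le1$, so $\partial_{\xi_i}f\le O(d^2/S)$. If $\xi_i<1-1/S$, then $v_i^+\le1$, so $\partial_{\xi_i}f\ge-O(d^2/S)$. Since $\varphi$ is even, the same argument applies to $\zeta$ and $-f$, with the roles of $u$ and $v$ exchanged.

The partial derivatives of $f$ are $O(d)$ at $(\xi,\zeta)$, and projecting this point onto the cube changes them by $O(d/S)$. The projected point therefore satisfies (13) with error $O(d^2/S)$. A polynomially large $S$ makes this error at most $\varepsilon$.

Finally, take the product of $J\ge(n_0S^4)^{1/(2\delta)}$ copies of the program, with $J$ polynomially bounded. If the total residual is at most $n^{1/2-\delta}$, where $n=Jn_0$, then some copy has squared residual at most $n_0n^{-2\delta}\le S^{-4}$. That copy yields a solution of (13). □

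## 3 Examples

**Example 1 (the functions of [19]).** On $[0,\infty)$, each $\varphi_i'$ increases from $0$ to a maximum $L_i>1$ and then decreases to $1$. This follows from

$$\varphi_1''=\frac{2-t^2}{(1+t^2)^{5/2}},\qquad\varphi_2''=\frac{2(1-t\tanh t)}{\cosh^2t},\qquad\varphi_3''=3-6t^2\quad(|t|<1).$$

Consequently

$$\beta^*(\lambda)=\frac12\int_0^\infty\max\{\varphi_i'(t)-\lambda,0\}\,dt,$$

which is positive exactly when $\lambda<L_i$. The maximum $K$ of $t-\varphi_i(t)$ on $[0,\infty)$ is attained at the first positive root of $\varphi_i'=1$. These roots are $\big(\frac{\sqrt5-1}2\big)^{1/2}$, $\frac12(1+W(1/e))$ and $\frac{\sqrt3-1}2$, where $W$ is the Lambert function. This gives Table 1.

Table 1: Thresholds for the three smoothing functions.

| Function | $\beta^*(1)=K/2$ | $L_i$ |
|---|---|---|
| $\varphi_1$ | $\frac12\big(\frac{\sqrt5-1}2\big)^{5/2}\approx0.1501$ | $4\sqrt6/9\approx1.0887$ |
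| $\varphi_2$ | $\frac12W(1/e)\approx0.1392$ | the positive root of $t\tanh t=1$, $\approx1.1997$ |
| $\varphi_3$ | $(6\sqrt3-9)/16\approx0.0870$ | $\sqrt2\approx1.4142$ |

For these functions, $|t|-K/2$ is a closest $1$-Lipschitz function. The tolerance $\beta^*(1)$ is thus reached by solving the *unsmoothed* equation

$$Ax+B|x|=c+\tfrac12K\tau B\mathbf 1,$$

where $\mathbf 1$ is the vector of ones. By Theorem 3, guaranteeing any smaller constant is PPAD-hard.

**Remark 1.** Theorem 4 of [19] states that the Jacobian of (4) is nonsingular under (3) with $\lambda=1$. It is quoted from [11, 18], where $|\varphi'|\le1$, and it does not carry over to $\varphi_1,\varphi_2,\varphi_3$. For $n=1$, $B=-1$ and $A=a\in(\lambda,L_i)$, the derivative $a-\varphi_i'(x/\tau)$ has a zero. For $\lambda\ge L_i$, we have $\|A^{-1}B\|L_i<1$. Thus (3) guarantees nonsingularity exactly when $\lambda\ge L_i$, that is, exactly when $\beta^*(\lambda)=0$.

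**Example 2 (complementarity problems).** For an LCP with a positive definite matrix $N$, not necessarily symmetric, the corresponding neighbourhood is

$$v=Nu+p,\qquad\|u+v-\Phi(u-v,\tau)\|_\infty\le\beta\tau.$$

With $x=u-v$ and $w=u+v$, the linear equation becomes $x=Mw+b$, where $M=(I+N)^{-1}(I-N)$ and $b=-2(I+N)^{-1}p$. The map $N\mapsto M$ is a bijection from the positive definite matrices onto the matrices with $\|M\|<1$, and it is its own inverse. Hence, for every profile, the threshold for this problem is again $\beta^*(1)$.

**Example 3 (smoothed plus functions).** Let $\varphi$ be continuous, and suppose now that $\varphi(t)-\max(t,0)$ has finite limits at $\pm\infty$. Let $K$ be the supremum of its modulus. Given rational $G,b$ with $\|G\|<1$, we seek $w$ with $\|w-\varphi(Gw+b)\|_\infty\le\beta$.

The threshold is again (5) with $\lambda=1$. Only two parts of the proofs change.

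- In Proposition 1, continue $\psi$ to the left with slope $0$.
- In Theorem 3, build a limiter from two consecutive layers with inputs $Ss$ and $S-w'$, and give it the value $z=1-w''/S$. Then (9) holds with twice the error, so we double $S$. The product of the block norms along a section is still $P<1$, and the bound $9$ for the gate block is unchanged. Step 4 is not needed.

For the activation functions SiLU and GELU of neural networks, the argument of Proposition 2(iii) gives the thresholds $K/2\approx0.139$ and $K/2\approx0.085$, respectively.

## 4 Conclusions

Under the standard singular value condition, the accuracy to which a smoothed AVE can be solved efficiently is the distance from its profile to the $1$-Lipschitz functions. If PPAD-complete problems have no polynomial-time algorithm, then every fixed tolerance is attainable in polynomial time exactly when the profile is $1$-Lipschitz. Convexity is not needed. No differentiable profile combines this property with a smoothing error that is always $o(\tau)$.

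Several cases remain open. We have not treated the boundary value $\beta=\beta^*(\lambda)$. For $\lambda>1$, the matching lower bound is proved only for profiles of S-type. For linear programs, we have found the optimal exponent in the Euclidean norm, but not the threshold in the maximum norm.
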